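# Belief Diversity and the Collapse of Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much cooperation belief diversity can destroy in the Prisoner's Dilemma with honest types of Lukyanov and Li (2025). We keep their assumption that the loss from being exploited has an increasing hazard rate, and we let the distributions of losses and beliefs vary. Suppose that under common beliefs a strategic player cooperates with probability at least $P$, even in the least cooperative symmetric equilibrium. Making beliefs private and independent can push his cooperation arbitrarily close to zero, in every equilibrium, if and only if $P\le\kappa\approx0.7702$. If private beliefs may have any symmetric joint density, the exact threshold is $\kappa^*\approx0.8376$. Just above either threshold, the cooperation that is guaranteed to survive in some equilibrium grows quadratically. For independent beliefs we also find the entire worst-case curve, as a function of the cooperation supplied by beliefs high enough to make actions complements. Without the hazard rate assumption, every level $P<1$ can collapse.

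## 1 Introduction

A person who trusts his partner may still hesitate to cooperate if he does not know whether he is trusted in return. A distrustful partner defects to protect himself. A trusting partner with much to lose may then defect as a precaution, and this gives others a reason to follow. How much cooperation can be lost in this way? Is there a level of cooperation so high that uncertainty about trust cannot eliminate it?

We study these questions in the model of Lukyanov and Li (2025). Two players meet in a Prisoner's Dilemma. Honest players always cooperate, and strategic players bear a moral cost if they defect against an honest one. Each strategic player has a private loss from being exploited and a belief that his partner is honest. The two beliefs are either identical and commonly known, or private and independent.

Lukyanov and Li conclude that diversity lowers cooperation when trust is low and raises it when trust is high. They formulate the model for general distributions, with an increasing hazard rate of losses. The comparison itself is made for uniform distributions, with losses that never exceed the gain from defection. We show that in the general model diversity can remove almost all cooperation among highly trusting players, and we determine how much cooperation can still be guaranteed.

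We begin by linking the two scenarios. Above the belief at which actions become complements, a player's behavior under common beliefs limits his response to *any* probability of defection by his partner (Lemma 3.2). The limit depends on the loss distribution through a single number, and nearly exponential losses approach it (Lemma 3.3).

Section 4.1 uses this link to solve the worst case for independent beliefs. If those high beliefs supply cooperation $P$ in the common scenario, some equilibrium of the diverse scenario has cooperation at least $\Lambda(P)$, for an explicit function $\Lambda$. No larger function has this property (Proposition 4.1). For instance, cooperation of 90 percent can fall to about 33 percent in the best equilibrium, and no further. The function vanishes exactly up to

$$
\kappa=1-\frac{w}{(1+w)^2}\approx0.7702,\qquad\text{where } e^w=1+w+w^2,\quad w>0. \tag{1.1}
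$$

The same threshold applies when cooperation at all beliefs is counted (Proposition 4.2).

Section 4.2 allows private beliefs to be correlated. This enlarges the range of collapse, but only up to a second constant, $\kappa^*\approx0.8376$ (Proposition 4.3). Neither constant depends on the gain from defection or on the moral cost.

The intuition is as follows. If full cooperation is the only outcome when a high belief is commonly known, a player with that belief answers any positive rate of defection with a smaller one. Defection can therefore spread only if distrustful players fill the gap. An increasing hazard rate makes very large losses rare, so the gap cannot be uniformly small. With independent beliefs, the distrustful players must fill it at every stage of the spiral. With correlated beliefs, different types can be at different stages, and it is enough to fill it on average.

### 1.1 Literature review

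The model and the cutoff description of behavior are due to Lukyanov and Li (2025). Li and Lukyanov (2025) place honest types in an overlapping-generations game with a commonly known honest share. Hashidate (2026) studies private altruism in the Prisoner's Dilemma. He finds that equilibria can be multiple when fear outweighs temptation, and that concern about misspecification can undo cooperation. Our question concerns the worst case over distributions, and to our knowledge the bounds below are new.

The spiral of defection is familiar from Granovetter (1978) and, closest to our setting, Baliga and Sjöström (2004). In their arms race game, a condition on the type distribution lets a small probability of dominant-strategy types make everyone arm. Proposition 5.1 is their mechanism in the present model. Our main results show that an increasing hazard rate, together with the common-belief benchmark, rules out complete unraveling from a small seed. They also give the exact size of the seed that is needed.

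The analysis of correlated beliefs borrows two ideas. The first is to limit contagion by a potential function. This belongs to the literature on robustness to incomplete information begun by Kajii and Morris (1997); see Ui (2001), Oyama and Takahashi (2020), and Morris, Oyama and Takahashi (2024). The second is to spread an action along a line of types, as in Carlsson and van Damme (1993) and Frankel, Morris and Pauzner (2003). Our integral criterion, and the argument that sums over the positions where a strategy crosses each level, are close to Pęski's (2021) contagion waves in random-utility games. Yedla et al. (2012) use a similar criterion in coding theory. In our problem the game is varied together with the information structure, subject to its outcome under common beliefs.

Finally, comparing a distribution with increasing hazard rate to an exponential one is standard in reliability theory (Barlow and Proschan, 1965) and in pricing (Dhangwatnotai, Roughgarden and Yan, 2015).

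Section 2 sets out the model and Section 3 describes its equilibria. Section 4 contains the main results. Section 5 discusses the assumptions, and Section 6 concludes.

## 2 Model

Two players each choose to cooperate ($C$) or defect ($D$). An honest player always chooses $C$. A strategic player with loss $\ell$ has the following payoffs.

| Own action | Strategic partner plays $D$ | Strategic partner plays $C$ | Honest partner |
|---|---|---|---|
| $D$ | $0$ | $b$ | $b-m$ |
| $C$ | $-\ell$ | $1$ | $1$ |

The parameters $b>1$ and $m>b-1$ are arbitrary and fixed throughout. We write $c=b-1$.

Player $i$ believes that his partner is honest with probability $\pi_i$, which has distribution $G$. Losses are private draws from $F$, independent of each other and of the beliefs.

**Definition 2.1.** The pair $(F,G)$ is *admissible* if:

1. $F$ has a positive density $f$ on some interval $[0,\bar\ell]$, and its hazard rate $h=f/(1-F)$ is increasing;
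2. $G$ has a continuous positive density on $[0,1]$.

These are the assumptions of Lukyanov and Li. We consider their two scenarios and add a third.

**Definition 2.2.** Beliefs are:

- *common* if $\pi_1=\pi_2\sim G$ and this value is commonly known;
- *diverse* if $\pi_1$ and $\pi_2$ are private, independent draws from $G$;
- *correlated* if they are private and have a symmetric joint density with marginals $G$.

In the last case, a player uses the conditional density given his own belief to assess the belief of a strategic partner. Diverse beliefs are a special case of correlated beliefs.

An equilibrium is a Bayesian Nash equilibrium, not necessarily symmetric. The *probability of cooperation* in an equilibrium is the ex ante probability that a strategic player chooses $C$, averaged over the two players.

## 3 Equilibrium Characterization

### 3.1 Preliminary observations

Suppose that a player with belief $\pi$ and loss $\ell$ expects a strategic partner to defect with probability $q$. His payoff from $C$ minus his payoff from $D$ is

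$$
(1-\pi)\big[y(\pi)-q(\ell-c)\big],\qquad\text{where } y(\pi)=\frac{m\pi-c}{1-\pi}.
$$

The function $y$ increases from $-c$ to $\infty$ and vanishes at $\pi_0=c/m$. We disregard the null set of beliefs $\{\pi_0,1\}$, so that ties have probability zero. Put $S(x)=1-F(x+c)$ for $x\in\mathbb R$. Averaged over his loss, the player defects with probability

$$
B_\pi(q)=\Pr\big(q(\ell-c)>y(\pi)\big),\qquad\text{so that } B_\pi(q)=S\big(y(\pi)/q\big)\text{ for }q>0. \tag{3.1}
$$

The function $B_\pi$ is continuous on $[0,1]$. It is nonincreasing for $\pi<\pi_0$, where actions are substitutes. It is nondecreasing for $\pi>\pi_0$, where they are complements.

### 3.2 Common beliefs

The symmetric equilibria at a common belief $\pi$ correspond to the fixed points of $B_\pi$. The largest fixed point is

$$
\rho(\pi)=\max\{q\in[0,1]:B_\pi(q)\ge q\},
$$

which is nonincreasing in $\pi$. Define

$$
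p_{\rm c}=\int_0^1(1-\rho)\,dG,\qquad p_{\rm c}^+=\int_{\pi_0}^1(1-\rho)\,dG .
$$

Thus $p_{\rm c}$ is the probability of cooperation in the *worst* symmetric equilibrium, and $p_{\rm c}^+$ is the part of it supplied by beliefs above $\pi_0$. We will compare these with the *best* equilibrium under private beliefs, so that a fall in cooperation cannot be blamed on equilibrium selection.

Let $R=\max_{x\ge0}xS(x)$. We call a belief *secure* if $y(\pi)>R$. For symmetric equilibria, the next lemma is the case $\pi>\pi'$ of Lukyanov and Li.

**Lemma 3.1.** *At a secure common belief, full cooperation is the only equilibrium.*

*Proof.* By (3.1), $B_\pi(q)\le qR/y(\pi)$. So the equations $q_1=B_\pi(q_2)$ and $q_2=B_\pi(q_1)$ force $q_1=q_2=0$. ∎

For $z\in(0,1]$, define

$$
\beta_z(q)=z\,e^{1-z/q},\qquad \beta_z(0)=0 .
$$

This function is increasing, and $\beta_z(q)\le q$ because $te^{1-t}\le1$. The following lemma is the only place where our lower bounds use the hazard rate.

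**Lemma 3.2.** *If $(F,G)$ is admissible, there is a $z\in(0,1]$ such that*

$$
1-B_\pi(q)\ \ge\ \big(1-\rho(\pi)\big)\big(1-\beta_z(q)\big)\qquad\text{for all }\pi>\pi_0\text{ and }q\in[0,1].
$$

*Proof.* See Appendix A.1. ∎

At a secure belief the lemma says that $B_\pi\le\beta_z$. This is almost attained for every $z$.

**Lemma 3.3.** *Let $z\in(0,1]$ and $\delta\in(0,1)$. There are a distribution $F$ as in Definition 2.1 and disjoint nonempty open intervals of beliefs $I_L$ and $I_H$ such that every belief in $I_H$ is secure and, for all $q\in[0,1]$,*

$$
B_\pi(q)\ge1-\delta\quad(\pi\in I_L),\qquad B_\pi(q)\ge\beta_z(q)-\delta\quad(\pi\in I_H).
$$

*Proof.* See Appendix A.2. ∎

### 3.3 Diverse and correlated beliefs

Under diverse beliefs, an equilibrium is described by the two ex ante probabilities of defection. They solve

$$
q_1=B(q_2),\qquad q_2=B(q_1),\qquad\text{where } B(q)=\int_0^1B_\pi(q)\,dG(\pi). \tag{3.2}
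$$

Under correlated beliefs, let $a(\pi)\in[0,1]$ be the probability of cooperation at belief $\pi$, and put

$$
Ka(\pi)=\mathbb E[a(\pi_2)\mid\pi_1=\pi],\qquad Ta(\pi)=1-B_\pi\big(1-Ka(\pi)\big).
$$

The symmetric equilibria are the fixed points of $T$.

**Lemma 3.4.** *Consider correlated beliefs.*

1. *Let $\underline a:[0,1]\to[0,1]$ be measurable, and suppose that $a\ge\underline a$ implies $Ta\ge\underline a$. Then some symmetric equilibrium satisfies $a\ge\underline a$. In particular, a symmetric equilibrium exists.*
2. *In every symmetric equilibrium, the probability of cooperation is at least $(p_{\rm c}-p_{\rm c}^+)/2$.*

*Proof.* See Appendix A.3. ∎

## 4 Determining the Worst-Case Probability of Cooperation

For $P\in(0,1)$, let

$$
V(P)=\inf_{\substack{(F,G)\text{ admissible}\\ p_{\rm c}\ge P}}\ \ \sup_{\substack{\text{equilibria under}\\ \text{diverse beliefs}}}\ \Pr(\text{cooperation}).
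$$

Define $V^*(P)$ in the same way for correlated beliefs, with the infimum also taken over joint densities. A value of zero means that cooperation at level $P$ can collapse. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants. Decimal values are numerical evaluations of exactly defined quantities, and no proof depends on them.

### 4.1 Independent beliefs

Given $P$, put

$$
\Delta(t)=t-Pe^{1-1/t}\quad(t>0),\qquad\Delta(0)=0,\qquad M=\max_{0\le t\le1}\Delta(t).
$$

We have $M\ge\Delta(1)=1-P$, and $1-P\le\Delta'\le1$ on $[1,\infty)$. Hence there is a unique $v\ge1$ with $\Delta(v)=M$. Define

$$
\Lambda(P)=1-\frac{(1-P)\,v}{M}.
$$

**Proposition 4.1.** *Let $P\in(0,1)$.*

1. *If $(F,G)$ is admissible and $p_{\rm c}^+\ge P$, then under diverse beliefs some symmetric equilibrium has probability of cooperation at least $\Lambda(P)$.*
2. *For every $\varepsilon>0$ there is an admissible pair with the following properties. Beliefs are secure with probability at least $P$, so that $p_{\rm c}^+\ge P$. Under diverse beliefs, every equilibrium has probability of cooperation below $\Lambda(P)+\varepsilon$.*

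*Proof.* See Appendix A.4. ∎

Some values of the curve are:

| $P$ | $\le\kappa$ | $0.80$ | $0.85$ | $0.90$ | $0.95$ | $0.99$ |
|---|---|---|---|---|---|---|
| $\Lambda(P)$ | $0$ | $0.02$ | $0.13$ | $0.33$ | $0.62$ | $0.92$ |

The next proposition describes its two ends and passes from $p_{\rm c}^+$ to total cooperation $p_{\rm c}$.

**Proposition 4.2.** *Let $\kappa$ be given by (1.1).*

1. *$\Lambda(P)=0$ if and only if $P\le\kappa$, and $\Lambda(P)\asymp(P-\kappa)^2$ as $P\downarrow\kappa$.*
2. *$V(P)=0$ if and only if $P\le\kappa$, and $V(P)\asymp(P-\kappa)^2$ as $P\downarrow\kappa$.*
3. *Let $\mu\approx8.48$ be the value of $v/M$ at $P=1$. Then $1-\Lambda(P)\le\mu(1-P)$ for all $P$, and no smaller constant has this property.*

*Proof.* See Appendix A.5. ∎

A distrustful minority of about 23 percent can therefore make almost every strategic player defect, although each member of the majority would certainly cooperate if his belief were common. The majority may be arbitrarily close to certain that their partners are honest, provided losses are scaled accordingly (Appendix A.2). On the other hand, by part 3, some equilibrium always keeps defection below $\mu$ times the share of beliefs that are not secure.

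### 4.2 Correlated beliefs

Let $\phi(p)=1-\beta_1(1-p)$, an increasing bijection of $[0,1]$. Its inverse and the integral of its inverse are

$$
j(s)=1-\frac1{1-\ln(1-s)},\qquad J(\theta)=\int_0^\theta j(s)\,ds .
$$

We have $0<j(s)<s$ on $(0,1)$, and $J(\theta)/\theta^2\to1/2$ as $\theta\to0$. So the minimum

$$
\gamma=\min_{0<\theta\le1}\frac{J(\theta)}{\theta^2}\approx0.40306
$$

is attained and lies in $(0,1/2)$. Define

$$
\kappa^*=\frac1{2(1-\gamma)}\approx0.8376 .
$$

**Proposition 4.3.** *$V^*(P)=0$ if and only if $P\le\kappa^*$, and $V^*(P)\asymp(P-\kappa^*)^2$ as $P\downarrow\kappa^*$.*

*Proof.* See Appendix A.6 for the lower bound and Appendix A.7 for the example. ∎

The example has two features. First, distrustful players almost never meet each other, so nearly all of their influence falls on trusting players. Second, trusting players are ordered by very small differences in their beliefs, and two trusting players meet only if they are close in this order. Defection starts at the ends of the order and travels through it. The lower bound shows that no other joint density produces collapse from a higher level.

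## 5 Discussion: Extensions and Directions for Future Work

### 5.1 Uniform losses

Large effects occur even with uniform losses. Take $b=2$, $m=4$ and $\ell\sim U[0,100]$. Let a fraction $P$ of players hold the belief $0.9$, and let the rest hold the belief $0$. The high belief is secure, since $y(0.9)=26>R=99^2/400$. Thus $p_{\rm c}=P$, and

$$
B(q)=1-P+P\max\{0,\ 0.99-0.26/q\}.
$$

For $P=0.7$, the unique equilibrium is the root of $q^2-0.993q+0.182$ in $[0.3,1]$. Diversity reduces cooperation from $0.70$ to about $0.25$.

For $P=0.8$, the signs of $B(q)-q$ at $q=0.1,\ 0.25,\ 0.5,\ 0.9$ are $+,-,+,-$. Since $B_\pi(q)$ is continuous in $\pi$ for $q>0$, these signs persist for admissible $G$ weakly close to the two-point distribution. There are then at least three symmetric equilibria. So the uniqueness stated in Proposition 3.5 of Lukyanov and Li (arXiv numbering) needs a further hypothesis. None of our proofs relies on it.

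### 5.2 Dropping the hazard rate assumption

Lukyanov and Li use the hazard rate to ensure that $\ell-1/h(\ell)$ is increasing. This weaker property gives no protection against collapse.

**Proposition 5.1.** *If Definition 2.1 requires only that $\ell-1/h(\ell)$ be increasing, in place of $h$, then $V(P)=0$ for every $P<1$.*

*Proof.* See Appendix A.8. ∎

### 5.3 Open questions

Proposition 4.1 gives the whole worst-case curve in terms of $p_{\rm c}^+$. For $V$ and $V^*$ we have found the thresholds and the order of growth next to them, but not the exact values above them. It would also be useful to know where between $\kappa$ and $\kappa^*$ the threshold lies when beliefs must be affiliated.

## 6 Conclusion

The finding that belief diversity helps trusting players does not extend to all loss distributions with an increasing hazard rate. When losses can exceed the gain from defection, diversity can remove almost all strategic cooperation, in every equilibrium. The hazard rate assumption nevertheless sets an exact limit. Collapse is possible from common-belief cooperation of up to about 77 percent when private beliefs are independent, and up to about 84 percent when they may be correlated. Above these levels, some equilibrium always retains an amount of cooperation bounded away from zero.

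## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

If $\bar\ell\le c$, then $B_\pi\equiv0$ for $\pi>\pi_0$, and any $z$ works. Otherwise $xS(x)$ has a maximizer $x^*\in(0,\bar\ell-c)$. Measure both $x$ and $y$ in units of $x^*$. This preserves (3.1) and makes $x^*=1$. Put $z=S(1)$.

Since the hazard rate is increasing, $\ln S$ is concave where it is finite. Also $\ln S(x)\le\ln z-\ln x$ for $x>0$, with equality at $x=1$. So the left derivative of $\ln S$ at $1$ is at least $-1$, and the right derivative is at most $-1$. By concavity,

$$
e^xS(x)\text{ is nondecreasing on }[0,1],\qquad S(x)\le ze^{1-x}\text{ for all }x\ge0. \tag{A.1}
$$

Fix $\pi>\pi_0$, and write $y=y(\pi)>0$ and $\rho=\rho(\pi)$. We must show that

$$
B_\pi(q)\le\rho+(1-\rho)\beta_z(q). \tag{A.2}
$$

The right side is at least $\max\{\rho,\beta_z(q)\}$. If $q\le\rho$, then $B_\pi(q)\le B_\pi(\rho)=\rho$. If $y\ge z$, then (A.1) gives $B_\pi(q)\le\beta_z(q)$. It remains to treat the case $q>\rho$ and $y<z$.

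In this case $B_\pi(z)=S(y/z)\ge z$, so $\rho\ge z$. Put $x=y/\rho<1$. Then $S(x)=\rho$, and the second part of (A.1) gives $x\le1-\ln(\rho/z)$. Using the first part of (A.1) and then this bound on $x$,

$$
B_\pi(q)=S(x\rho/q)\le\rho\,e^{x(1-\rho/q)}\le\psi(\rho),
\qquad\text{where }\psi(t)=z\exp\Big(1+\frac{t\,(\ln(t/z)-1)}{q}\Big).
$$

The function $\psi$ is convex, since its exponent is convex. It satisfies $\psi(z)=\beta_z(q)$ and $\psi(q)=q$. The affine function $t\mapsto t+(1-t)\beta_z(q)$ is therefore at least $\psi$ at both ends of $[z,q]$, and hence on all of it. Taking $t=\rho$ proves (A.2). ∎

### A.2 Proof of Lemma 3.3

Choose $\sigma>0$ with $\sigma(1+\ln z)\ge-c$. Let $S_0(x)=\min\{1,ze^{1-x/\sigma}\}$, so that $S_0(-c)=1$. Define $F$ on $[0,\bar\ell]$ by

$$
1-F(\ell)=(1-\ell/\bar\ell)\,S_0(\ell-c). \tag{A.3}
$$

Its hazard rate is

$$
h(\ell)=\frac1{\bar\ell-\ell}+\frac1\sigma\,\mathbf 1\{\ell-c\ge\sigma(1+\ln z)\},
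$$

which is positive and strictly increasing. For $\bar\ell$ large enough,

$$
0\le S_0-S\le\frac1{\bar\ell}\,\sup_{\ell\ge0}\ \ell\,S_0(\ell-c)\le\frac\delta2 .
$$

Moreover, $R\le\max_{x\ge0}xze^{1-x/\sigma}=\sigma z$.

Let $I_H=\{\pi:\sigma z<y(\pi)<(1+\delta/2)\sigma z\}$. These beliefs are secure. For $\pi\in I_H$ and $q>0$,

$$
S_0\big(y(\pi)/q\big)\ge\beta_z(q)\,e^{-\delta z/(2q)}\ge\beta_z(q)-\frac{\delta z\,\beta_z(q)}{2q}\ge\beta_z(q)-\frac\delta2 .
$$

Hence $B_\pi(q)\ge\beta_z(q)-\delta$. This also holds at $q=0$.

Let $I_L=\{\pi\in(0,\pi_0):F(y(\pi)+c)<\delta\}$, which is nonempty because $y(0)=-c$. For $\pi\in I_L$ we have $B_\pi(q)\ge B_\pi(1)=S(y(\pi))>1-\delta$. ∎

When $z\ge1/e$, any $\sigma>0$ is allowed, so $I_H$ can be placed arbitrarily close to $1$. The collapse examples below use $z$ close to $1$.

### A.3 Proof of Lemma 3.4

*Part 1.* The set $\{a\in L^2(G):\underline a\le a\le1\}$ is nonempty, convex, weakly compact and weakly metrizable. By assumption, $T$ maps it into itself.

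Suppose that $a_n\to a$ weakly in this set. The $a_n$ are uniformly bounded, and the conditional law of $\pi_2$ given $\pi_1$ has a density with respect to $G$. Hence $Ka_n\to Ka$ almost everywhere. By continuity of $B_\pi$ and dominated convergence, $Ta_n\to Ta$ in $L^2(G)$.

So $T$ is weakly continuous, and the Schauder–Tychonoff theorem gives a fixed point. Changing it on a null set, which does not affect $Ka$, makes every type best respond. Taking $\underline a=0$ gives existence.

*Part 2.* Let $\pi<\pi_0$, so that $B_\pi$ is nonincreasing, and put $q=1-Ka(\pi)$. If $q\ge\rho(\pi)$, then $a(\pi)=1-B_\pi(q)\ge1-\rho(\pi)$. Otherwise $Ka(\pi)>1-\rho(\pi)$. In both cases $1-\rho\le a+Ka$. Integrating over $\pi<\pi_0$ gives $p_{\rm c}-p_{\rm c}^+\le\mathbb E a+\mathbb E Ka=2\,\mathbb E a$. ∎

### A.4 Proof of Proposition 4.1

We use three facts. First, $q-P\beta_z(q)=z\Delta(q/z)$. Second, $\Delta\le M$ on $[0,v]$. Third, the function

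$$
\omega(t)=\Delta(t)/t=1-Pt^{-1}e^{1-1/t}
$$

decreases on $(0,1]$, increases on $[1,\infty)$, and has minimum $1-P$. In this notation, $1-\Lambda(P)=(1-P)/\omega(v)$.

*Part 1.* Take $z$ from Lemma 3.2. Integrating that lemma over $\pi>\pi_0$ gives

$$
B(q)\le1-P+P\beta_z(q)\qquad\text{for all }q\in[0,1].
$$

Let $t>0$ be the smallest solution of $z\Delta(t)=1-P$. It exists because $\Delta(0)=0$ and $\Delta(t)\to\infty$. Put $\hat q=zt=(1-P)/\omega(t)\le1$. Then

$$
B(\hat q)\le1-P+\hat q-z\Delta(t)=\hat q .
$$

Since $B$ is continuous and $B(0)\ge0$, it has a fixed point in $[0,\hat q]$. It remains to show that $\hat q\le1-\Lambda(P)$, that is, $\omega(t)\ge\omega(v)$.

This is clear if $t>v$. If $t\le v$, let $t_0\in(0,1]$ satisfy $\Delta(t_0)=M$. Since $\Delta(t)\le M$, the minimality of $t$ implies $t\le t_0$. Therefore

$$
\omega(t)\ge\omega(t_0)=M/t_0\ge M/v=\omega(v).
$$

*Part 2.* Recall that $(1-P)/M\le1$. Choose a positive $z<(1-P)/M$ with $zv>1-\Lambda(P)-\varepsilon$. Then choose $\delta>0$ with $2\delta<1-P-zM$.

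Take $F$, $I_L$ and $I_H$ from Lemma 3.3. Let $G$ have a continuous positive density with $G(I_H)=P$ and $G(I_L)=1-P-\delta$. Beliefs are secure with probability at least $P$, and

$$
B(q)\ge1-P+P\beta_z(q)-2\delta .
$$

Let $(q_1,q_2)$ solve (3.2), and put $q=\min\{q_1,q_2\}$. Since $\beta_z$ is increasing,

$$
q\ge1-P+P\beta_z(q)-2\delta. \tag{A.4}
$$

Thus $z\Delta(q/z)\ge1-P-2\delta>zM$, which forces $q>zv$. Each player cooperates with probability less than $1-zv<\Lambda(P)+\varepsilon$. ∎

### A.5 Proof of Proposition 4.2

*Part 1.* We can write

$$
\Lambda(P)=\frac{P\,(1-v^{-1}e^{1-1/v})}{\omega(v)}. \tag{A.5}
$$

This vanishes exactly when $v=1$, that is, when $M=1-P$. Now

$$
M-(1-P)=\sup_{0<t<1}\big[P(1-e^{1-1/t})-(1-t)\big]. \tag{A.6}
$$

Substituting $t=1/(1+x)$ shows that (A.6) vanishes exactly when

$$
P\,(1+1/x)(1-e^{-x})\le1\qquad\text{for all }x>0 .
$$

The derivative of $(1+1/x)(1-e^{-x})$ is

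$$
e^{-x}x^{-2}(1+x+x^2-e^x)=e^{-x}\Big(\frac12-\sum_{n\ge3}\frac{x^{n-2}}{n!}\Big).
$$

It changes sign once, from positive to negative, at $x=w$. The maximum value is $(1+w)^2/(1+w+w^2)=1/\kappa$. This proves the first claim.

At $P=\kappa$, the bracket in (A.6) is nonpositive, and it vanishes at $t=1/(1+w)$. Hence, for $P>\kappa$,

$$
(1-e^{-w})(P-\kappa)\le M-(1-P)\le P-\kappa .
$$

The middle term equals $\Delta(v)-\Delta(1)$, and $1-P\le\Delta'\le1$ on $[1,\infty)$. So $v-1\asymp P-\kappa$ as $P\downarrow\kappa$. By (A.5), $\Lambda(P)\asymp(v-1)^2\asymp(P-\kappa)^2$.

*Part 2.* Proposition 4.1(2) gives $V\le\Lambda$. Now suppose that $p_{\rm c}\ge P>\kappa$. Either $p_{\rm c}^+\ge(P+\kappa)/2$, or $p_{\rm c}-p_{\rm c}^+>(P-\kappa)/2$. Apply Proposition 4.1(1) in the first case and Lemma 3.4 in the second. This gives

$$
V(P)\ge\min\Big\{\Lambda\Big(\frac{P+\kappa}2\Big),\ \frac{P-\kappa}4\Big\},
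$$

and both claims follow from part 1.

*Part 3.* We have $(1-\Lambda(P))/(1-P)=v/M$. For every $P\in(0,1]$, the function $\Delta$ is strictly increasing and unbounded on $[1,\infty)$. So $v$ and $M$ are defined, positive and continuous in $P$ on $(0,1]$.

Clearly $M$ is nonincreasing in $P$. For fixed $t\le1\le t'$, the difference $\Delta(t')-\Delta(t)$ is nonincreasing in $P$. Hence so is $\Delta(t')-M$, and its root $v$ is nondecreasing in $P$. The supremum of $v/M$ over $P<1$ is therefore its value at $P=1$. ∎

### A.6 Proof of Proposition 4.3: the lower bound

Fix an admissible pair and a symmetric joint density. Let $\theta\in(0,1]$ satisfy $J(\theta)=\gamma\theta^2$. We first suppose that $p_{\rm c}^+>\kappa^*$, and put

$$
W=\theta^2\big(p_{\rm c}^+/\kappa^*-1\big)\in(0,1).
$$

We will find a symmetric equilibrium with cooperation at least $W^2/64$.

Take $z$ from Lemma 3.2 and put $\eta=1-z$. Let $r(\pi)=(1-\rho(\pi))\mathbf 1\{\pi>\pi_0\}$, so that $\mathbb E r=p_{\rm c}^+>1/2$.

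*Step 1: a bound for large $\eta$.* By Lemma 3.2, every symmetric equilibrium satisfies

$$
a\ge r\,(1-\beta_z(1))=r\,\big(1-(1-\eta)e^\eta\big)\ge r\eta^2/2 .
$$

Hence $\mathbb E a\ge\eta^2/4$.

*Step 2: a floor preserved by best responses.* Extend $\phi$ by zero to negative arguments. For $q\le z$ we have $q/z\le q+\eta\le1$, so $\beta_z(q)=z\beta_1(q/z)\le\beta_1(q+\eta)$. It follows that $1-\beta_z(1-p)\ge\phi(p-\eta)$ for all $p\in[0,1]$. By Lemma 3.2,

$$
Ta\ge r\,\phi(Ka-\eta). \tag{A.7}
$$

Define functions of $\pi$ by

$$
u_0\equiv\theta,\qquad u_{n+1}=\min\big\{\theta,\ \phi\big(K(ru_n)-\eta\big)\big\}.
$$

The recursion is monotone and $u_1\le u_0$, so $u_n$ decreases to a limit $u$. By dominated convergence, $u\le\phi(K(ru)-\eta)$. In view of (A.7), $a\ge ru$ implies $Ta\ge ru$. Lemma 3.4 gives a symmetric equilibrium with $a\ge ru$.

*Step 3: a bound for small $\eta$.* For a measurable function $k$ with values in $[0,1]$, define the potential

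$$
\Phi(k)=\tfrac12\,\mathbb E\big[(rk)(\pi_1)\,(rk)(\pi_2)\big]-\mathbb E\big[r\,(J(k)+\eta k)\big].
$$

Write $p_n=K(ru_n)-\eta$ and $d_n=r(u_{n+1}-u_n)\le0$. By symmetry of the joint density,

$$
\Phi(u_{n+1})-\Phi(u_n)=\tfrac12\,\mathbb E[d_n(\pi_1)d_n(\pi_2)]+\mathbb E\Big[r\big\{(p_nu_{n+1}-J(u_{n+1}))-(p_nu_n-J(u_n))\big\}\Big].
$$

The first term is nonnegative because $d_n\le0$. The second is nonnegative because $J'=\phi^{-1}$, so that $u_{n+1}$ maximizes the concave function $s\mapsto p_ns-J(s)$ on $[0,\theta]$. Thus $\Phi(u)\ge\Phi(u_0)$.

Since $r(\pi_1)r(\pi_2)\ge r(\pi_1)+r(\pi_2)-1$,

$$
\Phi(u_0)\ge\tfrac12\theta^2(2p_{\rm c}^+-1)-p_{\rm c}^+\gamma\theta^2-\eta=\tfrac12W-\eta .
$$

Also $\Phi(u)\le\frac12\mathbb E[ru]$. So the equilibrium of Step 2 has $\mathbb E a\ge W-2\eta$.

*Step 4: conclusion.* Use Step 3 if $\eta\le W/4$, and Step 1 otherwise. In either case,

$$
\mathbb E a\ge W^2/64\ge\theta^4(p_{\rm c}^+-\kappa^*)^2/64 .
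$$

Now suppose only that $p_{\rm c}\ge P>\kappa^*$. If $p_{\rm c}^+\ge(P+\kappa^*)/2$, the bound just proved applies. Otherwise Lemma 3.4 gives an equilibrium with cooperation at least $(P-\kappa^*)/4$. Therefore

$$
V^*(P)\ge\frac{\theta^4}{256}\,(P-\kappa^*)^2\qquad\text{for all }P>\kappa^*. \qquad ∎
$$

### A.7 Proof of Proposition 4.3: the example

We show that $V^*(P)=O((P-\kappa^*)^2)$ as $P\downarrow\kappa^*$. Since $V^*$ is nondecreasing, this also gives $V^*(P)=0$ for $P\le\kappa^*$.

*Step 1: parameters.* Let

$$
\alpha=\inf_{0<t\le1}\ t^{-2}\int_0^t j(s)\,(1-j(s))\,ds .
$$

The ratio is continuous and positive, and it tends to $1/2$ as $t\to0$. So $\alpha>0$.

For $P$ slightly above $\kappa^*$, put

$$
Q=2P-\kappa^*,\qquad\lambda=2-\frac1Q,\qquad\eta=\frac{\lambda-2\gamma}{\alpha}=\frac1\alpha\Big(\frac1{\kappa^*}-\frac1Q\Big).
$$

Then $0<\eta=O(P-\kappa^*)$, and we may assume that $Q<1$ and $\eta\le1/4$. Choose $N>2$ so that $\tau=Q(1-2/N)>P$. Then choose $\delta\in(0,\eta^2]$ so that $(1-\delta)\tau\ge P$.

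Apply Lemma 3.3 with $z=1-\eta$ and this $\delta$. Let $G$ have a continuous positive density with

$$
G(I_H)=(1-\delta)\tau,\qquad G(I_L)=(1-\delta)(1-\tau).
$$

The pair $(F,G)$ is admissible, and $p_{\rm c}\ge P$ by Lemma 3.1.

*Step 2: the joint distribution.* With probability $\delta$, draw both beliefs independently from $G$ conditioned on the complement of $I_L\cup I_H$. Otherwise, draw labels and positions, independently of each other, as follows.

- The players' labels are $(1,0)$ or $(0,1)$ with probability $1-Q$ each, and $(1,1)$ with probability $2Q-1$.
- Player 1's position is uniform on $[0,N)$. Player 2's position is obtained by adding an independent $\xi\sim U[-1,1]$, modulo $N$.

Call a player *trusting* if his label is $1$ and his position $x$ lies in $(1,N-1)$. This has probability $\tau$. Give a trusting player the belief $\iota(x)$, where $\iota:(1,N-1)\to I_H$ is the increasing bijection that carries the uniform distribution to $G(\cdot\mid I_H)$. Give any other player an independent draw from $G(\cdot\mid I_L)$.

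The resulting law is symmetric, has a density, and has marginals $G$. A trusting player can infer his position $x$ from his belief. Given this, his partner has label $1$ with probability $(2Q-1)/Q=\lambda$. Independently, the partner's position is distributed as $x+\xi$.

*Step 3: a necessary condition for equilibrium.* Let $(a_1,a_2)$ be the cooperation probabilities in any equilibrium. For $x\in(1,N-1)$, put

$$
u(x)=\max\{0,\ a_1(\iota(x))-\delta,\ a_2(\iota(x))-\delta\}.
$$

Set $u=0$ elsewhere on $\mathbb R$, and also on any null set of positions at which optimality fails.

A partner with a belief in $I_L$ cooperates with probability at most $\delta$. So a trusting player at $x$ expects a strategic partner to cooperate with some probability

$$
p\le\delta+\lambda\,\mathbb E\,u(x+\xi).
$$

Suppose that $u(x)>s>0$. By Lemma 3.3, $s\le1-\beta_z(1-p)$ for the value of $p$ faced by one of the two players. With $A=-\ln(1-s)$, this rearranges to

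$$
p\ \ge\ 1-\frac{z}{1+A+\ln z}\ =\ j(s)+\frac{\eta A+\eta+\ln z}{(1+A)(1+A+\ln z)} .
$$

Since $\eta\le1/4$, we have $-\eta^2\le\eta+\ln z\le0$, and the last denominator lies between $1/2$ and $(1+A)^2$. Also $A/(1+A)^2=j(s)(1-j(s))$. Using $\delta\le\eta^2$, we conclude that $u(x)>s>0$ implies

$$
j(s)+\eta\,j(s)(1-j(s))\le3\eta^2+\lambda\,\mathbb E\,u(x+\xi). \tag{A.8}
$$

*Step 4: contagion.* Let $\bar u=\sup u$, and suppose that $\bar u>0$. For $s\in(0,\bar u)$, let $x_s=\inf\{x:u(x)>s\}$. This is finite and nondecreasing in $s$, and

$$
u(x)\le\int_0^{\bar u}\mathbf 1\{x\ge x_t\}\,dt .
$$

Let $H$ be the distribution function of $\xi$. It is continuous and satisfies $H(x)+H(-x)=1$. Therefore

$$
\mathbb E\,u(x+\xi)\le\int_0^{\bar u}H(x-x_t)\,dt .
$$

In (A.8), let $x$ tend to $x_s$ through points with $u(x)>s$. This gives

$$
j(s)+\eta\,j(s)(1-j(s))\le3\eta^2+\lambda\int_0^{\bar u}H(x_s-x_t)\,dt .
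$$

Now integrate over $s\in(0,\bar u)$. Exchanging $s$ and $t$ shows that the double integral of $H(x_s-x_t)$ equals $\bar u^2/2$. Thus

$$
J(\bar u)+\alpha\eta\,\bar u^2\le3\eta^2\bar u+\tfrac12\lambda\bar u^2 .
$$

Since $\lambda=2\gamma+\alpha\eta$, this reads

$$
\big[J(\bar u)-\gamma\bar u^2\big]+\tfrac12\alpha\eta\,\bar u^2\le3\eta^2\bar u. \tag{A.9}
$$

The bracket is nonnegative by the definition of $\gamma$, so $\bar u\le6\eta/\alpha$. Recall that $J(t)/t^2\to1/2>\gamma$ as $t\to0$. For small enough $\eta$, the bracket is therefore at least $\frac12(\frac12-\gamma)\bar u^2$. Applying (A.9) again gives

$$
\bar u\le\frac{12\,\eta^2}{1-2\gamma}.
$$

This bound is trivial if $\bar u=0$. In every equilibrium, each player thus cooperates with probability at most $2\delta+\bar u=O((P-\kappa^*)^2)$. ∎

### A.8 Proof of Proposition 5.1

Use (A.3) with $S_0(x)=1/\max\{1,x\}$. Write $x=\ell-c$ and $\bar x=\bar\ell-c$. Then $x-1/h(\ell)$ equals $2x-\bar x$ for $x<1$, and $x^2/\bar x$ for $x\ge1$. Both pieces are increasing, and the jump at $x=1$ is upward because $x^2/\bar x\ge2x-\bar x$. So $\ell-1/h(\ell)$ is increasing.

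As in Appendix A.2, $0\le S_0-S\le\delta/2$ for large $\bar\ell$. Also $R\le1$. The beliefs in $I_H=\{\pi:1<y(\pi)<1+\delta/2\}$ are therefore secure, and they satisfy

$$
B_\pi(q)\ge q/y(\pi)-\delta/2\ge q-\delta .
$$

Define $I_L$ as in Appendix A.2 and $G$ as in Appendix A.4, with $\delta<1-P$. The argument for (A.4) now gives $q\ge1-P+Pq-2\delta$ for $q=\min\{q_1,q_2\}$. So in every equilibrium each player cooperates with probability at most $2\delta/(1-P)$, while $p_{\rm c}\ge P$. Letting $\delta\to0$ completes the proof. ∎
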